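# POISSON STATISTICS OF GAUSSIAN EXTREMES FOR CORRELATIONS BELOW ONE HALF

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low energy states of a disordered system are expected to keep the statistics of the Random Energy Model when correlations are weak enough. We determine how far this holds for centred Gaussian energies of equal variance, assuming only an upper bound $\rho$ on the pair correlations. For fixed $\rho<1/2$, every limit law of the rescaled gaps above the ground state is that of a Poisson process whose density is a random superposition of exponentials. This is false at $\rho=1/2$. At low enough temperature, the moments of the weights obey optimal bounds, which reduce to the one step replica symmetry breaking formula as $\rho\to0$. For every fixed $\rho>0$, however, two different exponentials can coexist.

## 1 Introduction

The lowest levels of the Random Energy Model (REM) [1] form a Poisson process with an exponential density. Bouchaud and Mézard [2] identified this property with one step replica symmetry breaking (RSB), and argued that it survives sufficiently weak correlations. They measured weakness by the decay of correlations in space. Many disordered systems have no natural distance, and the only information at hand is that no two energies are very similar. We ask what this information alone implies.

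The classical limit theorems need much more. For stationary Gaussian sequences, Berman's condition $r(n)\log n\to0$ gives the Poisson limit [3]. Slower, regular decay can make the extreme value itself Gaussian [4]. The result closest to ours is due to Heiny, Jiang, Pham and Qi [5]. They study one particular field, indexed by pairs, with correlation $r$ between pairs that share an index. Its maximum has a Gumbel limit for every fixed $r<1/2$, and a different limit at $r=1/2$. For general covariances there are criteria for the existence of many nearly optimal states [6], and upper bounds on the probability of small gaps [7]. We know of no description of the limit laws in this generality.

Spin glass theory offers another route, through the stability of the low energy states under an additional random energy [8]. Ruzmaikina and Aizenman [9] showed that stability under independent increments leads to Poisson statistics. For correlated increments, the classification of Arguin and Aizenman [10] assumes finitely many overlap values, and stability under infinitely many powers of the covariance. The theorems of Talagrand and Panchenko [11] similarly use the extended Ghirlanda–Guerra identities. These are usually obtained by perturbing the model, which can reshuffle its lowest levels. A given model supplies only its own covariance, and stability under a single covariance does not imply ultrametricity [12].

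We show that a single covariance is enough for Poisson statistics when all correlations are at most some $\rho<1/2$. Each low energy state then has a Gaussian component independent of all the other low energy states, even if the full covariance matrix is very singular. The number $1/2$ is the correlation at which three of these states can first form a right angle.

Section 2 states the result and gives the examples that limit it. Sections 3 to 5 contain the proof, and a compactness argument is left to the appendix.

## 2 Extreme value statistics with bounded correlations

### 2.1 Scaling regime

Let $E_1,\dots,E_M$ be centred, jointly Gaussian energies with

$$
\overline{E_i^2}=1,\qquad R_{ij}\equiv\overline{E_iE_j}\le\rho\quad(i\ne j). \tag{1}
$$

The matrix $R$ may be singular, may have negative entries, and may depend on $M$ in any way. Put $L=-\overline{\min_iE_i}$, which tends to infinity with $M$ by Sudakov's inequality. Order the energies increasingly and define the rescaled gaps

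$$
g_j=L\,(E_{(j)}-E_{(1)}).
$$

For independent energies these converge to the gaps of a Poisson process of density $e^u$. More generally, given a finite nonzero measure $\sigma$ with compact support in $(0,\infty)$, let $\mathcal P(\sigma)$ be the Poisson process of density

$$
n(u)=\int\sigma(d\lambda)\,e^{\lambda u}. \tag{2}
$$

If $\sigma$ is random, it is drawn first.

**Theorem.** *Fix $0\le\rho<1/2$. Every sequence of models satisfying (1), with $M\to\infty$, has a subsequence along which $(g_j)_{j\ge1}$ converges in law to the gaps of $\mathcal P(\sigma)$. Here $\sigma$ is a random finite nonzero measure on $[1,1/(1-\rho)]$.*

*Moreover, for each $k$, every limit in law of the correlation matrix of the $k$ lowest states has nonnegative entries and all its eigenvalues at least $1-\rho$.*

The statement concerns gaps because a term common to all the energies can dominate the fluctuations of $E_{(1)}$.

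### 2.2 The weights at low temperature

Let $w_i\propto e^{-E_i/T}$ be the Boltzmann weights, and $Y_k=\overline{\sum_iw_i^k}$ for $k\ge2$. In the REM, if $TL\to\mu<1$, then $Y_k$ tends to the one step RSB value [2]

$$
y_k(\mu)=\frac{\Gamma(k-\mu)}{\Gamma(k)\Gamma(1-\mu)} .
$$

**Corollary.** *Assume (1) with $0\le\rho<1/2$, and let $TL\to\mu\in(0,1-\rho)$. Then*

$$
y_k\Big(\frac{\mu}{1-\rho}\Big)\le\liminf Y_k\le\limsup Y_k\le y_k(\mu). \tag{3}
$$

*If (1) holds with $\rho=\rho_M\to0$, at any speed, the gaps converge to those of the REM.*

*Proof.* The points $u_j$ of $\mathcal P(\sigma)$ solve $\int_{-\infty}^{u_j}n=\gamma_j$, where $(\gamma_j)$ is a unit rate Poisson process. The logarithmic derivative of $\int_{-\infty}^un$ lies in $[1,1/(1-\rho)]$. Hence

$$
(1-\rho)\log\frac{\gamma_{j+1}}{\gamma_j}\le u_{j+1}-u_j\le\log\frac{\gamma_{j+1}}{\gamma_j}.
$$

The right-hand side is the REM spacing, which proves the last assertion. Enlarging a spacing increases every partial sum of the ordered weights, and therefore increases $\sum w_i^k$. This gives (3) for each limit process. Lemma 1(a) below shows that high levels are uniformly negligible in the partition function, so $Y_k$ converges along the corresponding subsequence. ∎

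### 2.3 Three examples

*The bounds are attained.* In these examples the $U$'s and $V$'s are independent standard Gaussians. Take $E_i=\sqrt q\,U+\sqrt{1-q}\,V_i$ with $0\le q\le\rho$. The gaps $g_j$ are $1-q$ times those of the REM, so $\lambda=1/(1-q)$. Every exponent in $[1,1/(1-\rho)]$ thus occurs, and both bounds in (3) are optimal.

*The Theorem fails at $\rho=1/2$.* Take

$$
E_{ij}=(U_i+V_j)/\sqrt2,\qquad 1\le i,j\le n. \tag{4}
$$

This is the simplest nonhierarchical model [13], and the analogue of the critical case in [5]. Its gaps are the sums $s_i+s'_j$ of two independent sequences, each converging to the REM gaps. The event $s_2+s_2'<\min(s_3,s_3')$ has positive limiting probability, and on it $g_4=g_2+g_3$. This equality has probability zero under any mixture of Poisson processes with densities.

*One exponential is not enough, however small $\rho>0$ is.* Let $0<\rho<1/2$, and choose $0<\lambda_1<1<\lambda_2$ with $\rho\lambda_1+(1-\rho)\lambda_2=1$. Note that $\lambda_2<2$. Consider the two-level model

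$$
E_{ij}=\sqrt\rho\,U_i+\sqrt{1-\rho}\,V_{ij},\qquad i\le e^{N\rho\lambda_1^2/2},\quad j\le e^{N(1-\rho)\lambda_2^2/2}.
$$

By the theorem of Bovier and Kurkova [14], there are constants $a_N\sim\sqrt N$ such that the points $\sqrt N(E_{ij}+a_N)$ converge to $\xi_i/\lambda_1+\xi_{ij}/\lambda_2$. Here $(\xi_i)$ and the $(\xi_{ij})_j$ are independent Poisson processes of density $e^u$. Given $(\xi_i)$, this limit is Poisson with density $Ce^{\lambda_2u}$, where $0<C<\infty$.

Now add $\lceil1/\mathrm{Prob}(U<-a_N)\rceil$ independent standard Gaussian energies. The enlarged model satisfies (1) and has $L\sim\sqrt N$. Its limiting density is

$$
n(u)=e^u+Ce^{\lambda_2u}.
$$

Since $\lambda_2/2<1$, the Poisson fluctuations of the number of gaps below $s$ are $o(e^s)$. This number is therefore almost surely $C_2e^{\lambda_2s}+C_1e^s+o(e^s)$, with $C_1,C_2>0$. A single exponential with the same leading growth would give $C_1=0$. The limit is thus not a mixture of rescaled REMs.

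## 3 The dynamical approach

From now on $0\le\rho<1/2$ is fixed. We let the disorder evolve slowly, and study how a given list of states has reached the bottom of the spectrum.

### 3.1 The limiting system

A *configuration* $\omega$ is a finite or countable set of states $x$. Each state has a unit vector $v_x$ and a height $h_x$, which is minus its rescaled energy, up to a common constant. The vectors span a Hilbert space $H$. We require $v_x\cdot v_y\le\rho$ for $x\ne y$, and $\sum_xe^{2h_x}<\infty$. All functions of configurations are understood to be measurable, unaffected by the common constant, and covariant under relabellings and isometries.

Let $W_t(u)$, $u\in H$, be a Brownian field of covariance $\min(s,t)\,u\cdot u'$. The average over it is written $\mathbf E_W$. The configuration $\omega_t$ has the same vectors as $\omega$, and heights

$$
h_x(t)=h_x+W_t(v_x).
$$

Its Gibbs measure is $G_t(x)\propto e^{2h_x(t)}$. The following lemma is proved in the appendix.

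**Lemma 1.**

(a) *For every $\beta>1/(1-\rho)$, the sums $\sum_je^{-\beta g_j}$ are tight.*

(b) *Along a subsequence, the heights $-g_j$ and the correlations of the ordered states converge in law to a random configuration $\omega$, states whose gap diverges being dropped. The process $(\omega_t)$ is stationary and reversible, up to a relabelling and an isometry common to all times.*

(c) *If $x$ is drawn from $G_t$, then $W_t(v_x)$ is Gaussian with mean $t$ and variance $t$.*

Under the law $\mathbf P_t$, we draw $\omega$ and $W$, and then a list $A$ of independent replicas from $G_t$. Write

$$
G_t(A)=\prod_{x\in A}G_t(x),\qquad p_t(\omega,A)=\mathbf E_W\,G_t(A).
$$

The symbol $o(t)$ denotes a variable whose ratio to $t$ tends to zero in $\mathbf P_t$-probability as $t\to\infty$.

A function $f(\omega,A)$ is *conserved* if $f(\omega_t,A)=f(\omega,A)$ almost surely for each $t$. A conserved event has a $\mathbf P_t$-probability independent of $t$, and every list has positive weight. We shall often use the following consequence:

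> (∗) If the $\mathbf P_t$-probability of a conserved event tends to zero, then almost surely no list realizes it.

### 3.2 The drift of a list of states

Conditioning on the replicas gives the noise a drift, known as Föllmer's drift [15]. Over long times this drift is constant.

**Lemma 2.** *For lists of length $k$ there is a conserved vector $b_A\in H$, with $|b_A|\le4k$, such that under $\mathbf P_t$*

$$
W_t(u)=\hat W_t(u)+(t\,b_A+r_t)\cdot u,\qquad |r_t|=o(t), \tag{5}
$$

$$
\log p_t(\omega,A)=-\tfrac t2|b_A|^2+o(t). \tag{6}
$$

*Given $(\omega,A)$, the field $\hat W$ is again a standard Brownian field.*

*Proof.* Define

$$
b^0(\omega,A)=2\sum_{x\in A}v_x-2k\sum_yG_0(y)v_y,\qquad b^t(\omega,A)=\mathbf E_t\big[b^0(\omega_t,A)\,\big|\,\omega,A\big].
$$

Then $|b^t|\le4k$, and $b^t$ is the gradient of $\log p_t$ with respect to the shifts $h_x\to h_x+u\cdot v_x$.

For $s\le t$, the Markov property shows that $b^t(\omega,A)$ is the conditional mean of $b^s(\omega_{t-s},A)$ given $(\omega,A)$. With $a(t)=\mathbf E_t|b^t(\omega,A)|^2$, stationarity and then time reversal give

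$$
a(s)-a(t)=\mathbf E_t\big|b^s(\omega_{t-s},A)-b^t(\omega,A)\big|^2=\mathbf E_0\big|b^s(\omega_s,A)-b^t(\omega_t,A)\big|^2 .
$$

So $a$ is nonincreasing, and $b^t(\omega_t,A)$ converges in $L^2(\mathbf P_0)$.

Under $\mathbf P_0$, given $(\omega,A)$, this vector is a function of $W_t$. By the Hermite expansion, the correlation between a function of $W_s$ and a function of $W_t$ is at most $\sqrt{s/t}$. Letting $t\to\infty$ and then $s\to\infty$ shows that the limit has zero conditional variance. Call it $b_A(\omega)$. Reversing time again,

$$
\mathbf E_t\big|b^t(\omega,A)-b_A(\omega_t)\big|^2\to0. \tag{7}
$$

To see that $b_A$ is conserved, fix $s$. Consider the mean conditional variance of $b_A(\omega_t)$ under $\mathbf P_t$, given $A$ and the history up to time $t-s$. It does not depend on $t\ge s$, and it is bounded by the left side of (7). It therefore vanishes. Thus $b_A(\omega_s)=f_s(\omega,A)$ almost surely, for some function $f_s$. It follows that $b_A(\omega_{2s})=f_s(\omega_s,A)$. Time reversal gives $b_A(\omega)=f_s(\omega_s,A)$ as well, so $b_A(\omega_{2s})=b_A(\omega)$.

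Finally, given $(\omega,A)$, the law of $W$ under $\mathbf P_t$ has density $G_t(A)/p_t$. Put $\beta_s=b^{t-s}(\omega_s,A)$. The martingale $m_s=p_{t-s}(\omega_s,A)$ satisfies $dm_s=m_s\,\beta_s\cdot dW_s$. By Girsanov's theorem, $\hat W=W-\int\beta_s\,ds$ is Brownian, and

$$
\log G_t(A)-\log p_t=\int_0^t\beta_s\cdot d\hat W_s+\frac12\int_0^t|\beta_s|^2ds .
$$

By (7) and stationarity, $\frac1t\int_0^t\mathbf E_t|\beta_s-b_A|\,ds\to0$. The stochastic integral is of order $\sqrt t$, and the law of $G_t(A)$ does not depend on $t$. This gives (5) and (6). ∎

### 3.3 Properties of the drifts

Write $AB$ for the concatenation of two lists, and put $b_\emptyset=0$. Define

$$
b(B|A)=b_{AB}-b_A,\qquad D(A,B|C)=b(B|C)-b(B|CA).
$$

The vector $D$ is symmetric in $A$ and $B$, and we omit $C$ when it is empty. Let $\mathcal N_C$ be the closed convex cone generated by all the $b(X|C)$. Let $K_x$ be the closed convex hull of the $v_y$ with $y\ne x$.

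**Lemma 3.** *The following hold almost surely, for all lists and states.*

(a) *The vector $b(B|A)$ is orthogonal to any given conserved vector function of $(\omega,A)$. In particular, it is orthogonal to $v_x$ for $x\in A$ and to $b_C$ for $C\subset A$. The drift $b_A$ depends only on the set of entries of $A$, and $b_A\cdot v_x=1$ for $x\in A$.*

(b) *$b(B|A)\cdot v_x\ge0$ and $b(B|A)\cdot b_X\ge0$.*

(c) *$D(A,B|C)\in\mathcal N_C$.*

(d) *$b(x|A)=\lambda(v_x-\bar v)$ for some $\lambda\in[0,2]$ and $\bar v\in K_x$.*

(e) *Let $F(A)$ be a given conserved set of states. If it is nonempty, it contains a sequence $x_n$ with $b(x_n|A)\to0$ weakly.*

(f) *$v_x\cdot v_y\ge0$.*

Only countably many functions and sets will be used in (a) and (e).

*Proof of (a).* Let $f$ be the conserved function. Applying (5) to $A$ and to $AB$ gives

$$
W_t(f)=t\,b_A\cdot f+o(t)=t\,b_{AB}\cdot f+o(t).
$$

By (∗), $b(B|A)\cdot f=0$. The drift is symmetric in the entries of the list. If $B$ only repeats entries of $A$, we may take $f=b(B|A)$, which therefore vanishes. The last assertion follows by comparing (5) with Lemma 1(c).

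*Proof of (b).* We use two systems of weights $z_X=c_Xe^{W_t(\phi_X)}$:

- For lists $X$ of a fixed length, $\phi_X=b_X$ and $c_X=p_t(\omega,X)e^{-t|b_X|^2/2}$. Then $\mathbf E_W\sum_Xz_X=1$, and by Lemma 2 the drawn list has $\log z_X=o(t)$.
- For single states, $\phi_x=2v_x$ and $c_x=G_0(x)$, so that $z_x\propto G_t(x)$.

In both cases the drawn $X$ satisfies

$$
\log z_X=\log\sum_{X'}z_{X'}+o(t). \tag{8}
$$

For a nonempty set $F$ of $X$'s, put $\Psi_F(u)=\mathbf E_W\log\sum_{X\in F}z_Xe^{t\,u\cdot\phi_X}$. The $\phi_X$ are bounded. The logarithm is thus uniformly Lipschitz under shifts of $W_t$ by vectors of $H$, and its variance is $O(t)$. When $F$ is determined by $(\omega,A)$, equation (5) therefore gives

$$
\log\sum_{X\in F}z_X=\Psi_F(b_A)+o(t).
$$

Take $F=\{X:\ b(B|A)\cdot\phi_X\le-\delta\}$ with $\delta>0$. On the event that the drawn $X$ lies in $F$, we obtain from (8)

$$
\Psi_{\rm all}(b_A)=\Psi_F(b_{AB})+o(t)\le\Psi_{\rm all}(b_A)-\delta t+o(t).
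$$

The probability of this event tends to zero, and (∗) gives (b).

*Proof of (c), (d), (e).* For either system of weights, let $F(A)$ be a conserved set of $X$'s. We claim that

$$
X\in F(A)\quad\Longrightarrow\quad \psi\equiv b_A+\phi_X-b_{AX}\in\overline{\rm conv}\,\{\phi_{X'}:X'\in F(A)\}. \tag{9}
$$

Let $u$ be $\psi$ minus its nearest point in this convex set. Then $u$ is conserved, and $u\cdot\psi\ge S+|u|^2$, where $S=\sup_{X'\in F(A)}u\cdot\phi_{X'}$.

Give $A$ its weight $z_A$ from the first system, and put

$$
\Phi_{A,X}(W_t)=z_A\,z_X\Big/\sum_{X'\in F(A)}z_{X'}\qquad(X\in F(A)).
$$

The sum of these quantities over $A$ and $X$ has mean at most one. By the Cameron–Martin formula, applied to each term with its own $u$, the same is true of the sum of

$$
\Phi_{A,X}(W_t+tu)\,e^{-W_t(u)-t|u|^2/2}.
$$

By Markov's inequality, the logarithm of the term belonging to the drawn pair is at most $o(t)$. By (5), (8) and $\log z_A=o(t)$, it is at least

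$$
t\big(u\cdot b_A+u\cdot\phi_X-S-u\cdot b_{AX}-|u|^2/2\big)+o(t)\ \ge\ t|u|^2/2+o(t).
$$

So $u=0$ by (∗), which proves (9).

For (c), apply (9) with base $CA$, with $X=CB$, and with the set of all lists $CB'$ of the same length. Then subtract $b_C$.

For (d), use the second system and the set of all states. This gives $b(x|A)\in2\big(v_x-\overline{\rm conv}\{v_y\}\big)$, which is the stated form. Note that $K_x$ is nonempty, since $b_x\ne0$ by (a).

For (e), use the lists $Ax$ with $x\in F(A)$. This gives $0\in\overline{\rm conv}\{b(x|A):x\in F(A)\}$. Enumerate the states as $y_1,y_2,\dots$ By (b), the infimum over $F(A)$ of $b(x|A)\cdot\sum_j2^{-j}v_{y_j}$ is zero. Along a minimizing sequence, each $b(x_n|A)\cdot v_{y_j}$ tends to zero. The vectors are bounded, so they tend weakly to zero.

*Proof of (f).* Let $\mathcal L$ be the Hilbert space of conserved vector functions $f_x$ of one state, with squared norm $\mathbf E\sum_xG_0(x)|f_x|^2$. Put $\langle f\rangle=\sum_xG_0(x)f_x$, and let $Qf$ be the orthogonal projection of $\langle f\rangle$ on $\mathcal L$. Then $(f',Qf)=\mathbf E\,\langle f'\rangle\cdot\langle f\rangle$, so $0\le Q\le1$.

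The vector $(Qf)_x$ lies in $\overline{\rm conv}\{f_y\}$. Otherwise its nearest point in this conserved set would be a better approximation to $\langle f\rangle$.

For $f\in\mathcal L$, stationarity gives $\mathbf E_t\,b^t(\omega,x)\cdot f_x=2(v-Qv,f)$. By (7), the function $b=(b_x)$ is therefore $2(v-Qv)$. Iterating,

$$
v=\tfrac12\sum_{j<J}Q^jb+Q^Jv .
$$

By the spectral theorem, $Q^Jv$ converges to some $r$ with $Qr=r$. This equality forces $r_x$ to be independent of $x$, and (a) with $A=\emptyset$ gives $b_y\cdot r=0$ for all $y$. Each $v_x-r$ lies in the closed cone generated by the $b_y$. Hence $v_y\cdot r=|r|^2$, and by (b)

$$
v_x\cdot v_y=|r|^2+(v_x-r)\cdot v_y\ge0 . \qquad∎
$$

We record three consequences. First, (a) and (b) give

$$
b(B|A)\cdot n\ge0\qquad\text{for }n\in\mathcal N_C,\ C\subset A. \tag{10}
$$

Second, since $b(A|C)-D(A,X|C)=b(A|CX)$, two applications of (10), together with (c), give

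$$
D(A,X|C)\cdot D(B,Y|C)\le b(A|C)\cdot b(B|C). \tag{11}
$$

In particular, $|D(A,B|C)|^2\le b(A|C)\cdot b(B|C)$.

Third, by (e), a nonempty conserved set $F(A)$ on which $b(x|A)$ never vanishes is infinite. Taking $A=\emptyset$ shows that $\omega$ has infinitely many states, so no gap diverges in Lemma 1.

### 3.4 Physical interpretation of the drifts

A state needs unit drift to become one of the leading states. The number

$$
\epsilon(x|A)=b(x|A)\cdot v_x=1-b_A\cdot v_x
$$

is the part of this drift that is still missing when the states of $A$ are known to lead. By (b), it lies in $[0,1]$ and is nonincreasing in $A$.

In the model (4), knowing that $(1,1)$ and $(2,2)$ lead brings $(1,2)$ along at no cost. The difficulty for $\rho<1/2$ is that many weakly correlated states might together have the same effect. We now show that they cannot.

## 4 The geometry of the low energy states

This section uses only Lemma 3. Its main device is to replace a state by another one with the same relations to a given list. This is borrowed from the copy argument for information inequalities [16]. The strategy also has an analogue in the study of trivial forking in model theory [17].

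### 4.1 Acute angles

Set

$$
\kappa=1-2\rho,\qquad c=\kappa^4/200,\qquad\eta=\kappa^2c/2 .
$$

For $\bar v,\bar v'\in K_x$, property (f) gives

$$
(v_x-\bar v)\cdot(v_x-\bar v')\ge\kappa. \tag{12}
$$

In (d) we have $\epsilon(x|A)=\lambda(1-\bar v\cdot v_x)$, so that $(1-\rho)\lambda\le\epsilon(x|A)\le\lambda$. It follows that

$$
\kappa\,\epsilon(x|A)\,\epsilon(x|B)\le b(x|A)\cdot b(x|B)\le2\,\epsilon(x|A)\,\epsilon(x|B). \tag{13}
$$

The lower bound comes from (12). For the upper bound, write $b(x|B)$ as in (d) and use $b(x|A)\cdot\bar v\ge0$. In particular, $|b(x|A)|\le\sqrt2\,\epsilon(x|A)\le\sqrt2$.

Taking $A=\emptyset$ in (d) gives

$$
b_x=\lambda_x(v_x-\bar v),\qquad 1\le\lambda_x\le1/(1-\rho). \tag{14}
$$

For $x\ne y$, equations (12) and (14) then give

$$
\epsilon(x|y)=b_y\cdot(v_y-v_x)\ge\kappa. \tag{15}
$$

### 4.2 Adding one state

Define $\Delta(x,y)=-b(x|y)\cdot b(y|x)$. We call $y$ *regular for $x$* if $y\ne x$ and $\Delta(x,y)<\eta$. Adding a regular state cannot make $\epsilon$ jump from a sizeable value to zero.

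**Lemma 4.** *If $y$ is regular for $x$, then for every $A$*

$$
\epsilon(x|Ay)\ge\tfrac\kappa2\,\epsilon(x|A)-\tfrac{\kappa c}4 .
$$

*Proof.* The definitions give

$$
b(x|A)-b(x|Ay)=D(x,y)-D(A,y)+D(A,y|x).
$$

Take the scalar product with $n=b(x|y)=b_x-D(x,y)$. The three terms are treated as follows.

- Since $D(x,y)=b_y-b(y|x)$ and $b_y\cdot n=0$, we have $D(x,y)\cdot n=\Delta(x,y)$.
- By (c) and (10), $D(A,y)\cdot n\ge0$.
- For every $X$, we have $b(X|x)\cdot n=-b(X|x)\cdot D(x,y)\le0$. By (c), $D(A,y|x)\cdot n\le0$.

Thus $\big(b(x|A)-b(x|Ay)\big)\cdot n\le\eta$. By (13),

$$
\big(\kappa\,\epsilon(x|A)-2\,\epsilon(x|Ay)\big)\,\epsilon(x|y)\le\eta,
$$

and (15) concludes the proof. ∎

### 4.3 Adding many states

Call a list $A=(y_1,\dots,y_k)$ *free for $x$* if every $y_i$ is regular for $x$ and

$$
b(y_1\dots y_j|x)\cdot b(y_{j+1}\dots y_k|x)<\eta^2\qquad\text{for all }j. \tag{16}
$$

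By (10), every initial segment of a free list is free.

**Lemma 5.** *If $A$ is free for $x$, then $\epsilon(x|A)\ge c$, whatever the length of $A$.*

*Proof.* We use induction on the length $k$, the empty list being trivial. The induction hypothesis and Lemma 4 give $\epsilon(x|A)>0$. Suppose that $\epsilon(x|A)<c$.

Consider the states $x'$ for which all the $y_i$ are regular and $0<\epsilon(x'|A)<c$. They form a conserved set determined by $A$, and this set contains $x$. It is therefore infinite, and we choose in it a state $x'\ne x$.

Put $\epsilon_i=\epsilon(x'|xy_1\dots y_i)$. Then $\epsilon_0\ge\kappa$ by (15), while $\epsilon_k\le\epsilon(x'|A)<c$. Let $j$ be the first index with $\epsilon_j<\kappa/2$. Lemma 4, applied to $x'$, gives $\epsilon_j\ge\kappa^2/5$.

Split $A$ after its $j$-th entry into $A_1$ and $A_2$. The vector $D_0=D(A_1,A_2|x)$ has norm at most $\eta$, by (11) and (16). Hence

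$$
\epsilon(x'|xA_2)=\epsilon_0+\epsilon_k-\epsilon_j-D_0\cdot v_{x'}\ge\kappa/2-\eta\ge\kappa/3 .
$$

Put $n_1=b(x'|xA_1)$ and $n_2=b(x'|xA_2)$. By (13),

$$
n_1\cdot n_2\ge\kappa^4/15. \tag{17}
$$

We now show that these two vectors are almost orthogonal. Let $r=b(x'|xA)-D_0$, so that $|r|\le\sqrt2\,c+\eta\le2c$. The definitions give

$$
n_1-r=D(A_2,x'A_1|x),\qquad n_2-r=D(A_1,x'A_2|x).
$$

By (11) and (16), $(n_1-r)\cdot(n_2-r)\le\eta^2$. Therefore

$$
n_1\cdot n_2\le\eta^2+|r|\,(|n_1|+|n_2|)\le7c<\kappa^4/15,
$$

which contradicts (17). ∎

The next step removes condition (16).

**Lemma 6.** *There is a conserved vector $u_x$ in the closed convex hull of the $b(x|A)$ such that $u_x\cdot v_x\ge c$, and $u_x\cdot v_y=0$ for every $y$ regular for $x$.*

*Proof.* Consider sequences $y_n$ of states regular for $x$ with $b(y_n|x)\to0$ weakly. Let $\Lambda_x$ be the set of weak limits of $v_{y_n}$ along such sequences. Define

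$$
\mathcal U_x=\big\{u\in\overline{\rm conv}\{b(x|A)\}:\ u\cdot v_x\ge c,\ \ u\perp\Lambda_x\big\}.
$$

We first show that $\mathcal U_x$ is nonempty. By weak compactness, it is enough to achieve orthogonality to finitely many elements of $\Lambda_x$.

A free list stays free when a sufficiently late term of one of the above sequences is appended. Indeed, (c) and (10) give

$$
b(A_1|x)\cdot b(A_2y_n|x)\le b(A_1|x)\cdot b(A_2|x)+b(A_1|x)\cdot b(y_n|x),
$$

and the last term tends to zero. We can thus build an infinite list which contains a subsequence of each of the finitely many given sequences, and whose initial segments $A^k$ are all free.

Let $u$ be a weak limit point of $b(x|A^k)$. Lemma 5 gives $u\cdot v_x\ge c$. By (a), $u$ is orthogonal to the vectors of all the entries of the list, and hence to their weak limits.

So $\mathcal U_x$ is nonempty, closed and convex. Let $u_x$ be its element of least norm. It is built from the countable families $(v_y)$ and $(b_A)$ by measurable operations on weakly compact sets, and so it is conserved.

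By (b), $u_x\cdot v_y\ge0$ for all $y$. For rational $\delta>0$, the states $y$ regular for $x$ with $u_x\cdot v_y>\delta$ form a conserved set. If this set were nonempty, (e) would give $a\in\Lambda_x$ with $u_x\cdot a\ge\delta$, which is impossible. ∎

The vectors described in (d) form a closed convex set, so

$$
u_x=\lambda(v_x-\bar v_x)\qquad\text{for some }\lambda>0,\ \bar v_x\in K_x. \tag{18}
$$

### 4.4 Independent components

**Lemma 7.** *We have $u_x\cdot v_y=0$ for all $y\ne x$.*

*Proof.* Call $(x,y)$ *bad* if $x\ne y$ and $u_x\cdot v_y>0$, and suppose that bad pairs exist. The function

$$
I(x,y)=|b_x|^2-|b(x|y)|^2=|b_x|^2+|b_y|^2-|b_{xy}|^2
$$

is symmetric and bounded. Let $I_0$ be its infimum over bad pairs, and fix $\theta>0$ with $9\sqrt\theta<\eta$.

For some $y$ and some rational $\delta>0$, the conserved set

$$
\{x\ne y:\ u_x\cdot v_y>\delta,\ \ I(x,y)<I_0+\theta\}
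$$

is nonempty. By (e) and (15), it contains a sequence of distinct states $x_n$ with $b(x_n|y)\to0$ weakly. We may assume that $u_{x_n}$ converges weakly. Its limit is nonzero, since $u_{x_n}\cdot v_y>\delta$. We can therefore choose two distinct terms $x,x'$ with

$$
u_x\cdot u_{x'}>0,\qquad 0\le b(x|y)\cdot b(x'|y)\le\theta^2 .
$$

Since $u_x\cdot\bar v_{x'}\ge0$, equation (18) shows that $u_x\cdot v_{x'}>0$. So $(x,x')$ is bad, and $I(x,x')\ge I_0\ge I(x,y)-\theta$. Equivalently,

$$
|b(x|x')|^2\le|b(x|y)|^2+\theta .
$$

Put $n=b(x|x'y)$. By (11), $|b(x|y)-n|=|D(x,x'|y)|\le\theta$. Also $b(x|x')=n+D(x,y|x')$, and these two terms have nonnegative scalar product by (10). Hence

$$
|D(x,y|x')|^2\le|b(x|x')|^2-|n|^2\le4\theta .
$$

It follows that $|b(x|x')-b(x|y)|\le3\sqrt\theta$. Since $I$ is symmetric, the same bound holds with $x$ and $x'$ exchanged. Therefore

$$
\Delta(x,x')\le-b(x|y)\cdot b(x'|y)+9\sqrt\theta<\eta .
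$$

Thus $x'$ is regular for $x$. Lemma 6 gives $u_x\cdot v_{x'}=0$, a contradiction. ∎

Define $e_x=v_x-\bar v_x$, with $\bar v_x$ as in (18). By Lemma 7, $e_x$ is the component of $v_x$ orthogonal to the span of all the other states. In particular, it is conserved. Using $\bar v_x\in K_x$ and (14),

$$
1-\rho\le|e_x|^2=e_x\cdot v_x\le1,\qquad b_x\cdot e_x=\lambda_x|e_x|^2. \tag{19}
$$

These components are mutually orthogonal. Indeed, for $y\ne x$ we have $e_x\cdot e_y=-\bar v_x\cdot e_y$. The numbers $\bar v_x\cdot e_y$ are nonnegative, and their sum over $y$ is at most one, because $\bar v_x$ lies in the closed convex hull of the states. The conserved set $\{y\ne x:e_x\cdot e_y<-\delta\}$ is therefore finite for each $\delta>0$. By (e) and (15), it is empty. We conclude that

$$
e_x\cdot e_y=0\quad(x\ne y),\qquad (v_x-e_x)\cdot e_y=0\quad(\text{all }x,y). \tag{20}
$$

The matrix $(v_x\cdot v_y)$ is thus a Gram matrix plus a diagonal matrix with entries at least $1-\rho$. Together with (f), this proves the second part of the Theorem.

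## 5 The Poisson limit

Each state now receives its own independent noise, and we can follow the idea of [9]. The gaps of $\omega_t$ have the same law for all $t$, and we identify this law by letting $t\to\infty$.

Write

$$
h_x(t)=a_x+W_t(e_x),\qquad a_x=h_x+W_t(v_x-e_x),
$$

and condition on $\omega$ and all the $a_x$. By (19) and (20), the heights are then independent Gaussians with variances $t|e_x|^2\in[t/2,t]$.

Let $\zeta$ be the conditional median of their maximum. By Gaussian concentration, the maximum differs from $\zeta$ by an amount of order $\sqrt t$. A state drawn from $G_t$ therefore has $h_x(t)=\zeta+o(t)$. By (5) and (19), it satisfies

$$
s_x\equiv\frac{\zeta-a_x}{t|e_x|^2}=\lambda_x+o(1).
$$

Choose $\delta_t\to0$ slowly, and delete the states with $s_x\notin[1-\delta_t,\,1/(1-\rho)+\delta_t]$. This deletion depends only on the conditioning. By (14), the mean Gibbs weight of the deleted states tends to zero. The weight of the $k$-th highest state is positive, with a law independent of $t$. So for every $k$, the $k$ highest states survive with probability tending to one.

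For a surviving state, the conditional density of $u=\zeta-h_x(t)$ is

$$
\pi_x\exp\Big(s_xu-\frac{u^2}{2t|e_x|^2}\Big),\qquad\pi_x\le t^{-1/2}. \tag{21}
$$

Put $\sigma_t=\sum_x\pi_x\delta_{s_x}$, the sum running over the surviving states. Each of them has $u<0$ with conditional probability $(1+o(1))\pi_x/s_x$, uniformly in $x$. The conditional probability that at least one does tends to $1/2$ in probability. By independence,

$$
\int\sigma_t(ds)/s\to\log2\qquad\text{in probability}.
$$

Along a subsequence, $\sigma_t$ therefore converges in law to a random finite nonzero measure $\sigma$ on $[1,1/(1-\rho)]$.

Fix $K$. Each surviving state falls in $(-\infty,K]$ with conditional probability $O(t^{-1/2})$, and the sum of these probabilities is tight. Le Cam's inequality bounds the total variation distance to the Poisson process of the same intensity by the sum of their squares, which tends to zero. The quadratic term in (21) changes the intensity on $(-\infty,K]$ by $o(1)$ in $L^1$.

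The points $\zeta-h_x(t)$ of the surviving states thus converge in law to $\mathcal P(\sigma)$ on every such half-line. Since $\mathcal P(\sigma)$ has infinitely many points, the first $k$ gaps converge for every $k$. The gaps of $\omega$ therefore have the law of those of $\mathcal P(\sigma)$. With Lemma 1(b), this proves the Theorem. ∎

## 6 Perspectives

The proof uses compactness and gives no rate of convergence. It identifies the exact range of the exponents $\lambda$, but not the set of all possible laws of $\sigma$. It also relies on the Gaussian distribution, and says nothing about the other tails considered in [2]. For $1/2\le\rho<1$, the model (4) suggests that sums of several Poisson processes should replace (2). We have not proved this.

To summarize, for centred Gaussian energies of equal variance, a bound $\rho$ on the pair correlations has the following consequences:

i) If $\rho\to0$, at any speed, the gaps converge to those of the REM.

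ii) If $0<\rho<1/2$ is fixed, every limit is conditionally Poisson with density (2). A single exponential, and hence a single RSB parameter, need not suffice.

iii) If $\rho=1/2$, even this conditional Poisson description can fail.

## Appendix

We prove Lemma 1. Put $X_i=-E_i$ and $h_i=L(X_i-\max X)$. The variance of $\max X$ is at most one, so $\max X\le L+\sqrt L$ with probability tending to one.

(a) For an integer $s\ge1$, let $F_i$ be the event that $-s<h_i\le1-s$ and $\max X\le L+\sqrt L$. Put $\tau=s/((1-\rho)L)$. On $F_i$, the shifted vector $(X_j+\tau R_{ij})_j$ has its strict maximum at $i$. The images of the events $F_i$ under their respective shifts are therefore disjoint.

The shift divides the Gaussian density by $e^{\tau X_i+\tau^2/2}$. On $F_i$ we have $X_i\le L+\sqrt L+(1-s)/L$, and moreover $\tau s/L=(1-\rho)\tau^2\ge\tau^2/2$. Hence

$$
\sum_i\mathrm{Prob}(F_i)\le\exp\Big[\frac{s}{1-\rho}\big(1+L^{-1/2}+L^{-2}\big)\Big].
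$$

Multiplying by $e^{-\beta(s-1)}$ and summing over $s$ proves (a). Applying (a) with a slightly smaller $\beta$ shows also that $\sum_{j>n}e^{-\beta g_j}\to0$ in probability as $n\to\infty$, uniformly in $M$.

(b) Label the states by rank. The heights lie in $[-\infty,0]$ and the correlations in $[-1,1]$, so they converge jointly in law along a subsequence. Keep the states of finite height, and represent their correlation matrix by unit vectors. By (a) with $\beta=2$, this defines a configuration $\omega$.

Let $X(t)$ be the stationary Ornstein–Uhlenbeck process of covariance $R_{ij}e^{-|t-s|/2L^2}$. It is reversible. With $\vartheta=e^{-t/2L^2}$, write

$$
LX(t)=\vartheta LX(0)+N(t).
$$

The process $N$ is independent of $X(0)$, and its covariance is $(\min(s,t)+o(1))R$. Up to a common constant, the heights at time $t$ are $\vartheta h_j+N_j(t)$.

Given $X(0)$, the states of initial rank greater than $n$ have total unnormalized weight of mean at most $e^{2t}\sum_{j>n}e^{2\vartheta h_j}$. This is uniformly small by (a). The Gibbs weights at any finite set of times thus converge in law in $\ell^1$, jointly with the correlations and the noise, to those of $(\omega_t)$.

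At a positive time, no two limiting heights are equal, because the vectors $v_x$ are distinct. Relabelling by the rank at that time is therefore almost surely continuous. Stationarity and reversibility pass to the limit.

(c) Reversibility gives $LX(0)=\vartheta LX(t)+N'$, where $N'$ is independent of $X(t)$ and has the law of $N(t)$. Thus

$$
N(t)=L(1-\vartheta^2)X(t)-\vartheta N'.
$$

A state $x$ drawn from the Gibbs measure at time $t$ is independent of $N'$, and $X_x(t)/L\to1$ in probability. Since $L^2(1-\vartheta^2)\to t$, the variable $N_x(t)$ converges to a Gaussian of mean $t$ and variance $t$. ∎
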